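\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proofof}[1]{\par\bigskip\noindent{\bf Proof of #1}\par\smallskip\noindent}{\hfill$\square$\par}
\allowdisplaybreaks

\begin{document}
\title{Minimax Estimation of Minkowski Functionals and Euler Characteristic Curves of Level Sets without a Gradient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Minkowski functionals $V_1,\dots,V_d$ of a density level set in $\R^d$ are surface integrals, ranging from the surface area to the Euler characteristic. Their known rates of estimation require the gradient to be bounded away from zero near the level. We determine what can be estimated without this condition, for bounded smooth densities on a cube that lie in a sufficiently large Nikol'skii ball with smoothness $\beta$ and integrability $p$. The average of $V_j$ over a fixed window of levels, and the whole curve of $V_j$ in $L_1$, have uniformly consistent estimators if and only if $\beta>j$. Let $\alpha=(\beta-j)/(2\beta+d)>0$. For $p<\infty$ the minimax rate for the average is $(n\log n)^{-\alpha}$, and we find its exact dependence on the width of the window. For the curve the rate is $(n\log n)^{-\alpha}$ if $\beta<d$ and $p<\infty$, but it is $n^{-\alpha}$ for every $p$ if $\beta>d$. At $\beta=d$ our bounds for the curve differ by a power of $\log\log n$. In particular, the Euler characteristic curve has minimax rate $n^{-(\beta-d)/(2\beta+d)}$ for $\beta>d$.
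\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be an i.i.d. sample from a density $f$ on $\R^d$, $d\geq2$, and write
\[
\mathcal{M}_t=\{x: f(x)=t\},\qquad \mathcal{L}_t=\{x: f(x)\geq t\}.
\]
If $t>0$ is a regular value of $f$, then $\mathcal{M}_t$ is a hypersurface with principal curvatures $\kappa_1,\dots,\kappa_{d-1}$. We choose their signs so that they are positive when $\mathcal{L}_t$ is a ball. Up to constant factors, the Minkowski functionals of $\mathcal{L}_t$ other than its volume are
\begin{align}\label{defV}
V_j(f,t)=\int_{\mathcal{M}_t}F_j(\kappa_1,\dots,\kappa_{d-1})\,d\mathscr{H},\qquad j=1,\dots,d,
\end{align}
where $F_j$ is the elementary symmetric polynomial of degree $j-1$ and $\mathscr{H}$ is surface measure. Thus $V_1$ is the surface area, $V_2$ is proportional to the total mean curvature, and $V_d$ is proportional to the Euler characteristic $\chi(\mathcal{L}_t)$.

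Qiao (2018) estimates such integrals at a level $c$ by inserting a kernel density estimator either into (\ref{defV}) or into an integral over a tube. One of these tube integrals is, by the coarea formula, the average
\begin{align}\label{defT}
T_{j,\epsilon}(f)=\frac1{2\epsilon}\int_{c-\epsilon}^{c+\epsilon}V_j(f,t)\,dt .
\end{align}
When $f$ has $\beta\geq d+1$ derivatives, that paper obtains the dimension-free rate $n^{-\beta/(2\beta+1)}$ for the surface area. This matches the lower bound of Chen and Gao (2025); see also Qiao (2021). With two derivatives, the Euler characteristic is recovered exactly for large $n$. These results rest on the {\em gradient condition} that $\|\nabla f\|$ is bounded away from zero throughout a band of levels around $c$.

The gradient condition forces the topology of $\mathcal{L}_t$ to be constant across the band. In cosmology and in topological data analysis, however, the curves $t\mapsto V_j(f,t)$ are plotted in order to see the shape and the topology change (Schmalzing and G\'orski, 1998; D\l otko and Gurnari, 2023). We therefore ask how much of the theory survives without the condition, and whether the averaging in (\ref{defT}) can take its place.

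We answer this for bounded densities on a cube with smoothness $\beta$ measured in $L_p$; the model is given in subsection~\ref{assumptions}. Put
\[
\alpha=\frac{\beta-j}{2\beta+d}.
\]
For $1\leq p<\infty$ the minimax risks have the following orders.
\begin{center}
\begin{tabular}{l|c|c}
 & $T_{j,\epsilon}(f)$, fixed $\epsilon$ & $V_j(f,\cdot)$ in $L_1$\\ \hline
$\beta\leq j$ & no consistency & no consistency\\
$j<\beta<d$ & $(n\log n)^{-\alpha}$ & $(n\log n)^{-\alpha}$\\
$j<\beta=d$ & $(n\log n)^{-\alpha}$ & between $(n\log\log n)^{-\alpha}$ and $n^{-\alpha}$\\
$\beta>d$ & $(n\log n)^{-\alpha}$ & $n^{-\alpha}$
\end{tabular}
\end{center}
The first row and the last entry of the last row also hold for $p=\infty$. So averaging cannot replace the gradient condition: the $j$th functional costs $j$ derivatives, although its integrand involves at most two, and the dimension returns to the rate. Averaging does multiply the effective sample size by $\log n$. The whole curve shares this gain exactly when $\beta<d$, a threshold familiar from Sard's theorem.

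Several ingredients come from earlier work. Bounding the level sets of a smooth function through polynomial approximation on cubes is the method of Vitushkin and Yomdin; see Yomdin and Comte (2004) and, for persistent homology, Buhovsky et al. (2022). Stability results for persistence diagrams and Euler characteristic curves are given by Cohen-Steiner et al. (2010), Perez (2022), and D\l otko and Gurnari (2023). Results of this kind turn a sup-norm error of about $n^{-\beta/(2\beta+d)}$ into an error of about $n^{-\alpha}$ for $j=d$, so the polynomial order of that upper bound is to be expected. Bobrowski et al. (2017) estimate the homology and persistent homology of super level sets. The integrals $\int V_j(f,t)dt$ are the nonlinear Hadwiger integrals of Baryshnikov et al. (2013). Logarithmic gains for nonsmooth functionals, and lower bounds by moment matching, go back to Lepski et al. (1999) and Cai and Low (2011). Exact rates in powers of $n\log n$ were found for $L_r$ norms by Han, Jiao and Mukherjee (2020) and for entropy by Han, Jiao, Weissman and Wu (2020). We know of no earlier minimax lower bounds for (\ref{defT}) or for the curves without a gradient condition. The logarithmic gain for curvature integrals and its disappearance at $\beta=d$ also appear to be new.

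The rest of this section gives notation and assumptions. Section~\ref{tube} treats the averages and Section~\ref{curve} the curves, with main results in Theorems~\ref{tubethm} and \ref{curvethm}. Section~\ref{discussion} lists what remains open, and Section~\ref{proofs} contains the proofs.

\subsection{Notation and geometric concepts}
We fix $j\in\{1,\dots,d\}$, $\beta>0$ and $1\leq p\leq\infty$, and set $r=\lfloor\beta\rfloor+1$. With $\Delta_y f=f(\cdot+y)-f$, the Nikol'skii seminorm and the norm that we use are
\[
|f|_{\beta,p}=\sup_{y\neq0}\|y\|^{-\beta}\|\Delta_y^rf\|_p,\qquad \|f\|_{\beta,p}=\|f\|_\infty+|f|_{\beta,p}.
\]
The letter $C$ denotes positive constants that may depend on $d,j,\beta,p$ and on $L,c,f_0$ below, but not on $n$, $h$ or $\epsilon$. We write $a\asymp b$ if $C^{-1}b\leq a\leq Cb$.

Formula (\ref{defV}) makes sense for every $f\in C_c^\infty(\R^d)$ and every regular value $t\neq0$, hence for almost all $t$ by Sard's theorem. Three properties follow directly from it. For $a,h>0$ and almost all $t$,
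\begin{align}
&V_j(-f,-t)=(-1)^{j-1}V_j(f,t),\label{flip}\\
&V_j\big(af((\cdot-x)/h),\,at\big)=h^{d-j}V_j(f,t),\label{scale}\\
&V_j(f+\psi,t)=V_j(f,t)+V_j(\psi,t-t_0)\quad\text{if $f=t_0$ near the support of $\psi$.}\label{local}
\end{align}

We use Crofton's formula (Federer, 1959). There is a motion invariant measure $\mu_j$ on the affine $j$-planes $E\subset\R^d$ such that, for every compact domain $A$ with smooth boundary,
\begin{align}\label{crofton}
\int_{\partial A}F_j\,d\mathscr{H}=\V(A),\qquad\text{where}\quad \V(A):=\int\chi(A\cap E)\,\mu_j(dE).
\end{align}
For $j=d$ this is the Gauss-Bonnet theorem. The Euler characteristic extends from compact semialgebraic sets to a finitely additive function on all semialgebraic sets (van den Dries, 1998, Chapter 4). With this extension $\V$ is defined on bounded semialgebraic sets, where it is additive, translation invariant and homogeneous of degree $d-j$. For a function $g$ on $[0,1)^d$ we abbreviate $\V(\{x\in[0,1)^d:g(x)\geq t\})$ to $\V\{g\geq t\}$.

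For $h\in\{1,1/2,1/4,\dots\}$ let $\mathcal{Q}_h$ be the partition of $[0,1)^d$ into cubes $Q=x_Q+h[0,1)^d$. Let $\phi=(\phi_1,\dots,\phi_D)^T$ be a basis of the polynomials of degree less than $r$, orthonormal in $L_2([0,1)^d)$. Put $\phi_Q(x)=\phi((x-x_Q)/h)$ and
\[
\theta_Q=h^{-d}\int_Q\phi_Q f\,dx,\qquad \Pi_hf=\theta_Q^T\phi_Q\ \text{ on } Q .
\]

\subsection{Assumptions and their discussion}\label{assumptions}
{\bf Assumptions}:

\smallskip\noindent
(A1) The density $f$ belongs to the class $\F$ of densities in $C_c^\infty((0,1)^d)$ with $\|f\|_{\beta,p}\leq L$.

\smallskip\noindent
(A2) Some $f_0\in\F$ with $\|f_0\|_{\beta,p}<L$ equals the level $c>0$ on an open cube $B$. We put $\delta=(L-\|f_0\|_{\beta,p})/2$.

\medskip\noindent
{\bf Discussion of the assumptions}:

\smallskip\noindent
1. Infinite differentiability in (A1) is qualitative and ensures that (\ref{defV}) is defined at almost every level. The only quantitative restriction is the bound $L$. For $p=\infty$ and noninteger $\beta$, the norm is equivalent to the H\"older norm.

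\smallskip\noindent
2. For any $c>0$, (A2) holds once $L$ is large enough. It is needed only for the lower bounds.

\section{Estimation of averages over a window of levels}\label{tube}

For $0<\epsilon\leq c$ let
\[
\mathcal{R}_n^*(\epsilon)=\inf_{\wh T}\sup_{f\in\F}\E|\wh T-T_{j,\epsilon}(f)|,
\]
where the infimum is over all estimators.

\begin{theorem}\label{tubethm}
Suppose that (A1) and (A2) hold.\\
(i) If $\beta>j$ and $p<\infty$, then for all large $n$, uniformly in $0<\epsilon\leq c$,
\begin{align}\label{tuberate}
\mathcal{R}_n^*(\epsilon)\asymp\min\left\{\epsilon^{-1}(n\log n)^{-\alpha},\ \epsilon^{-j/\beta}\right\}.
\end{align}
The upper bound also holds for $p=\infty$.\\
(ii) For all $1\leq p\leq\infty$, $n\geq1$ and $0<\epsilon\leq c$, we have $\mathcal{R}_n^*(\epsilon)\geq (C\epsilon)^{-1}$ if $\beta=j$, and $\mathcal{R}_n^*(\epsilon)=\infty$ if $\beta<j$.
\end{theorem}

\begin{remark}\label{tuberem}{\em
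a) In case (i), a window of half-width $\epsilon_n$ allows uniformly consistent estimation if and only if $\epsilon_n(n\log n)^\alpha\to\infty$. This is the finest resolution in the level that the data support. Under the gradient condition, by contrast, $\epsilon_n$ may tend to zero arbitrarily fast.

b) The exponent has a heuristic explanation. A nearly flat region can carry $h^{-d}$ bumps of width $h$ and height $h^\beta$. Each changes $V_j$ by about $h^{d-j}$ on an interval of levels of length $h^\beta$, for a total of $h^{\beta-j}$. Individual bumps can be estimated when $nh^{2\beta+d}\gg1$. Their total effect can still be estimated when $nh^{2\beta+d}\gg1/\log n$.

c) For $p=\infty$ and $\epsilon\geq1/n$, the proof gives the lower bound in (\ref{tuberate}) divided by $\log n$.

d) Our least favorable densities have flat parts, but this is only a convenience. By Lemma~\ref{approx} and Fatou's lemma, the risk of any estimator is lower semicontinuous in the $C^{j+1}$ norm. The minimax risks are therefore unchanged if $\F$ is replaced by a subset that is dense in this norm.}
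\end{remark}

We now state the results behind the theorem, beginning with the upper bound. They are used again in Section~\ref{curve}.

\subsection{Piecewise polynomial approximation}
Curvatures are unbounded near critical points, so we cannot expand (\ref{defV}) around the true level set. We work instead with (\ref{crofton}), which allows discontinuous approximations.

\begin{lemma}\label{stable}
Let $g$ and $\wt g$ be polynomials of degree at most $s$ on each cube of $\mathcal{Q}_h$. For a constant $C_s$ depending only on $d$, $j$ and $s$,
\[
\sup_t|\V\{g\geq t\}|\leq C_sh^{-j},\qquad
\int_\R|\V\{g\geq t\}-\V\{\wt g\geq t\}|\,dt\leq C_sh^{-j}\|g-\wt g\|_1 .
\]
\end{lemma}

\begin{lemma}\label{approx}
Let $\beta>j$ and let $f\in C_c^\infty((0,1)^d)$, not necessarily a density. Then
\begin{align}\label{approxbound}
\int_0^\infty|V_j(f,t)-\V\{\Pi_hf\geq t\}|\,dt\leq C|f|_{\beta,p}h^{\beta-j},
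\end{align}
and $\|V_j(f,\cdot)\|_{L_1(\R)}\leq C\|f\|_{\beta,p}$. Moreover $\|V_j(f,\cdot)\|_{L_1(\R)}\leq C\|f\|_{C^{j+1}}$, and the map $f\mapsto V_j(f,\cdot)$ is continuous from the $C^{j+1}$ norm to $L_1(\R)$.
\end{lemma}

For $z\in\R^D$ put $\Phi(z,t)=\V\{z^T\phi\geq t\}$, which is a known function. Additivity and scaling give
\begin{align}\label{sumform}
\V\{\Pi_hf\geq t\}=h^{d-j}\sum_{Q\in\mathcal{Q}_h}\Phi(\theta_Q,t),
\end{align}
and Lemma~\ref{stable} with $h=1$ gives
\begin{align}\label{philip}
|\Phi|\leq C,\qquad\int_\R|\Phi(z,t)-\Phi(z',t)|\,dt\leq C\|z-z'\|.
\end{align}
It thus remains to estimate a sum of Lipschitz functions, with values in $L_1$, of the vectors $\theta_Q$.

\subsection{Plug-in and bias-corrected estimation}
Draw an independent Poisson variable $N$ with mean $n/2$ and use only $X_1,\dots,X_N$. If $N>n$, set the estimators below to zero. Averaging over $N$ removes this randomization without increasing the risk. With $m=nh^d/2$, define
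\[
\wh\theta_Q=\frac1m\sum_{i\leq N:\,X_i\in Q}\phi_Q(X_i),\qquad
U_Q(\xi)=\prod_{i\leq N:\,X_i\in Q}\Big(1+\frac{\ii\,\xi^T\phi_Q(X_i)}{m}\Big),\quad\xi\in\R^D .
\]
The plug-in estimator is $\wh V(t)=h^{d-j}\sum_Q\Phi(\wh\theta_Q,t)$.

Under Poisson sampling, $U_Q(\xi)$ is unbiased for $\exp(\ii\xi^T\theta_Q)$. This allows a correction in the spirit of deconvolution kernels (Stefanski and Carroll, 1990), although the distribution of $\wh\theta_Q-\theta_Q$ is unknown. Fix a smooth even real function $\rho$, supported in the unit ball of $\R^D$, with $\rho(0)=1$. For $b>0$ let
\[
\wh K_Q(z)=\frac1{(2\pi)^D}\int\rho(b\xi)U_Q(\xi)e^{-\ii\xi^Tz}d\xi,\qquad
\wt V(t)=\mathbf{1}_{\{t\leq L\}}\,h^{d-j}\sum_Q\int\Phi(z,t)\wh K_Q(z)\,dz .
\]

\begin{theorem}\label{upper}
Suppose that (A1) holds and $\beta>j$. The following bounds hold for large $n$, uniformly over $\F$.\\
(i) If $h\asymp n^{-1/(2\beta+d)}$, then $\E\int_0^\infty|\wh V(t)-V_j(f,t)|dt\leq Cn^{-\alpha}$.\\
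(ii) Let $h\asymp(n\log n)^{-1/(2\beta+d)}$ and $b^2=16\bar\phi^2L/(\tau m\log n)$, where $\bar\phi=\sup_{[0,1]^d}\|\phi\|$ and $\tau>0$ is a sufficiently small constant. Then for every interval $I\subset[0,\infty)$,
\[
\E\Big|\int_I[\wt V(t)-V_j(f,t)]dt\Big|\leq C(n\log n)^{-\alpha}.
\]
If in addition $\beta<d$, then $\E\int_0^\infty|\wt V(t)-V_j(f,t)|dt\leq C(n\log n)^{-\alpha}$.
\end{theorem}

\subsection{Least favorable perturbations}
For $\psi\in C_c^\infty(\R^d)$ let $\Lambda(\psi)=\int_\R V_j(\psi,t)dt$. The usual lower bound for a nonsmooth functional uses random multiples of one bump. This fails for even $j$, because (\ref{flip}) and (\ref{scale}) then show that $a\mapsto\Lambda(a\psi)$ is linear. Two overlapping bumps work for every $j$.

\begin{lemma}\label{priors}
There are $\psi_1,\psi_2\in C_c^\infty((0,1)^d)$, with zero integrals and $|\psi_1|+|\psi_2|\leq1$, and positive constants $k_0,A_0,\Delta$ with the following property. For every integer $k\geq k_0$ there are probability measures $\pi_+$ and $\pi_-$ on $[-k,k]^2$ such that\\
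(i) their moments of total degree at most $k$ agree;\\
(ii) for each finite $q>0$, $\int\|v\|^q\pi_\pm(dv)$ is bounded uniformly in $k$;\\
(iii) for every interval $J\supset[-A_0,A_0]$, the function $\Lambda_J(v)=\int_JV_j(v_1\psi_1+v_2\psi_2,t)dt$ satisfies $|\Lambda_J(v)|\leq C\|v\|$ and $\int\Lambda_J\,d(\pi_+-\pi_-)\geq\Delta$.
\end{lemma}

All our lower bounds follow from the next theorem, which places these perturbations on one or many flat parts of a density.

\begin{theorem}\label{lower}
Under (A1) and (A2) there are constants $C$, $R_0$ and an integer $k_0\geq2$ for which the following holds. Let $f_*\in\F$ satisfy $\|f_*\|_{\beta,p}\leq L-\delta$ and take constant values $t_1,\dots,t_M\geq c$ on disjoint open cubes $B_1,\dots,B_M$ of side $H$. Let $R\geq R_0$ and $k\geq k_0$ be integers, put $h=H/R$ and $\varrho=nkh^{2\beta+d}$, and suppose that
\begin{align}\label{conditions}
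\varrho\leq1,\qquad kh^\beta\leq1,\qquad R^d(\varrho/e)^{k/2}\leq1/4 .
\end{align}
If $p<\infty$, then for any intervals $I_i\supset[t_i-h^\beta,t_i+h^\beta]$ and any estimators $\wh T_i$,
\begin{align}\label{lowerbound}
\sup_{f\in\F}\E\sum_{i=1}^M\Big|\wh T_i-\int_{I_i}V_j(f,t)dt\Big|\geq C^{-1}MH^dh^{\beta-j}.
\end{align}
If $p=\infty$, the same holds with the right-hand side divided by $k$.
\end{theorem}

The last condition in (\ref{conditions}) follows from the first when
\begin{align}\label{choosek}
k=\lceil2d\log R\rceil+3 .
\end{align}
The effective sample size in the bound is then $nk$, where $k$ is of the order of the logarithm of the number of bumps on one flat part.

\section{Estimation of the whole curve}\label{curve}

We now consider
\[
\mathcal{R}_n=\inf_{\wh V}\sup_{f\in\F}\E\int_0^\infty|\wh V(t)-V_j(f,t)|\,dt,
\]
where the infimum is over all estimators of the curve.

\begin{theorem}\label{curvethm}
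Suppose that (A1) and (A2) hold. For all large $n$ we have the following.\\
(i) If $\beta>d$ and $1\leq p\leq\infty$, then $\mathcal{R}_n\asymp n^{-\alpha}$.\\
(ii) If $j<\beta<d$ and $p<\infty$, then $\mathcal{R}_n\asymp(n\log n)^{-\alpha}$.\\
(iii) If $j<\beta=d$ and $p<\infty$, then $C^{-1}(n\log\log n)^{-\alpha}\leq\mathcal{R}_n\leq Cn^{-\alpha}$.\\
(iv) If $\beta\leq j$ and $1\leq p\leq\infty$, then $\mathcal{R}_n\geq C^{-1}$.
\end{theorem}

\begin{remark}{\em
a) The change at $\beta=d$ can be seen from the bumps in Remark~\ref{tuberem}b, which occupy intervals of levels of total length $h^{\beta-d}$. If $\beta<d$, many of these intervals must overlap, so the curve already averages over many bumps at a single level. If $\beta>d$, there is room to give each bump its own interval, and the curve then records the bumps one by one. The same count underlies Sard's theorem.

b) For $p=\infty$ the upper bounds in (ii) and (iii) remain valid. The proof gives the lower bounds divided by $\log n$ and by $\log\log n$, respectively.}
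\end{remark}

To use the room available for $\beta>d$, we need many flat parts at different heights that together fill a fixed volume. The next lemma provides them. It is a finite version of the constructions of functions with many critical values by Whitney (1935) and Grinberg (1985).

\begin{lemma}\label{staircase}
Suppose that (A2) holds and $\beta\geq d$. There are constants $H_0,\delta_1>0$ with the following property. For an integer $q\geq1$ let
\[
H=H_02^{-q},\qquad S_q=\sum_{s=0}^{q-1}2^{-s(1-d/\beta)}.
\]
Then some $f_*\in\F$ with $\|f_*\|_{\beta,p}\leq L-\delta$ is constant on each of $2^{dq}$ disjoint open cubes of side $H$. Its values on these cubes are at least $c$, and any two of them differ by at least $\delta_1(H/S_q)^\beta$.
\end{lemma}

\subsection{Estimation of Euler characteristic curves}
For $j=d$, cases (ii) and (iii) of Theorem~\ref{curvethm} do not occur, and we have a complete answer for every $p$.

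\begin{corollary}\label{euler}
Suppose that (A1) and (A2) hold, with $1\leq p\leq\infty$. If $\beta>d$, then for large $n$,
\[
\inf_{\wh\chi}\sup_{f\in\F}\E\int_0^\infty|\wh\chi(t)-\chi(\mathcal{L}_t)|\,dt\asymp n^{-(\beta-d)/(2\beta+d)} .
\]
If $\beta\leq d$, this risk is bounded away from zero.
\end{corollary}

For odd $d$ the same holds for $\chi(\mathcal{M}_t)=2\chi(\mathcal{L}_t)$. In $\R^3$, for example, two derivatives suffice for exact recovery under the gradient condition. Without it, smoothness $\beta=3$ does not allow uniformly consistent estimation even of the average over a fixed window, and $\beta=4$ gives the rate $n^{-1/11}$ for the curve. The lower bounds also apply to the sum of the $L_1$ errors of the Betti curves, since $\chi$ is the alternating sum of the Betti numbers.

\section{Discussion}\label{discussion}
The gradient condition in Qiao (2018) cannot be removed, at the same rates and uniformly over $\F$, by any choice of estimator or of window. Without it the $j$th Minkowski functional has the exponent $(\beta-j)/(2\beta+d)$ of a $j$th derivative of the density, even after integration over both space and levels.

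Two gaps remain. For curves with $j<\beta=d$, our bounds differ by a power of $\log\log n$. For $p=\infty$, they differ by a factor $\log n$ for the averages over a fixed window and for the curves with $j<\beta<d$. Our estimators use the values of $\beta$ and $L$, and we have not studied adaptation or computation.

\section{Proofs}\label{proofs}

\begin{proofof}{Lemma~\ref{stable}}
First let $h=1$. Let $A=P\cap E$, where $E$ is a $j$-plane and $P$ is a closed face of $[0,1]^d$, possibly the cube itself. Write $A_t=A\cap\{g\geq t\}$ and $\wt A_t=A\cap\{\wt g\geq t\}$.

Hardt's theorem (Bochnak et al., 1998, Theorem 9.3.2) states that the target of a continuous semialgebraic map has a finite semialgebraic partition over each piece of which the map is a trivial fibration. We regard the coefficients of $g$ and of the equations of $E$ as parameters. The theorem first shows that the sets $A_t$ have finitely many topological types, so $|\chi(A_t)|\leq C_s$. Next apply it to $(g,E,x)\mapsto(g,E,g(x))$, $x\in A$. Each piece of the target meets the line $\{(g,E)\}\times\R$ in a bounded number of points and intervals. Hence $g|_A$ is a trivial fibration over each component of $\R\setminus\Sigma$, for a set $\Sigma$ of at most $C_s$ points. In particular, $A_t$ deformation retracts onto $A_{t'}$ whenever $[t,t']$ misses $\Sigma$. Define $\wt\Sigma$ for $\wt g$ in the same way.

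Let $\eta=\sup_{[0,1]^d}|g-\wt g|$ and suppose that $[t-\eta,t+\eta]$ misses $\Sigma\cup\wt\Sigma$. The composite of the inclusions $A_{t+\eta}\subset\wt A_t\subset A_{t-\eta}$ is an isomorphism in homology. So each Betti number of $\wt A_t$ is at least that of $A_t$, and by symmetry they are equal. The remaining $t$ have measure at most $C_s\eta$. Therefore
\[
\int_\R|\chi(A_t)-\chi(\wt A_t)|dt\leq C_s\eta\leq C_s\|g-\wt g\|_1,
\]
where the last step uses the equivalence of norms on polynomials of degree at most $s$.

The indicator of $[0,1)^d$ is a signed sum of the indicators of $2^d$ closed faces, and the planes that meet the cube have finite $\mu_j$-measure. This proves the lemma for $h=1$. For general $h$, rescale each $Q$ to the unit cube. Its contributions to the two bounds are $C_sh^{d-j}$ and $C_sh^{d-j}h^{-d}\int_Q|g-\wt g|$. Summing over $Q$ completes the proof.
\end{proofof}

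\begin{proofof}{Lemma~\ref{approx}}
The projections $\Pi_h$ are uniformly bounded on $L_1([0,1)^d)$, and the Poincar\'e inequality on each cube gives
\begin{align}\label{poincare}
\|g-\Pi_hg\|_1\leq Ch^r\|\nabla^rg\|_1 .
\end{align}
By Johnen and Scherer (1977), there is $g$ with $\|f-g\|_1+h^r\|\nabla^rg\|_1\leq C\sup_{\|y\|\leq h}\|\Delta_y^rf\|_1$. The support of $\Delta_y^rf$ has measure at most $r+1$, so its $L_1$ norm is bounded by a multiple of its $L_p$ norm. Hence
\begin{align}\label{jackson}
\|f-\Pi_hf\|_1\leq C|f|_{\beta,p}h^\beta .
\end{align}

Now let $g$ be a polynomial of arbitrary degree. By Lemma~\ref{stable} and (\ref{poincare}), the $L_1$ distance between the curves $\V\{g\geq\cdot\}$ and $\V\{\Pi_ug\geq\cdot\}$ is $O(u^{r-j})$, with a constant depending on $g$. It tends to zero as $u\to0$, because $r>j$. We may therefore telescope over $u=h,h/2,\dots$, applying Lemma~\ref{stable} to $\Pi_ug$ and $\Pi_{u/2}g$. Both have degree less than $r$, so
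\begin{align}\label{telescope}
\int_\R|\V\{g\geq t\}-\V\{\Pi_hg\geq t\}|dt\leq C\sum_{u=h,h/2,\dots}u^{-j}\|g-\Pi_ug\|_1 ,
\end{align}
where $C$ does not depend on the degree of $g$.

Choose polynomials $g_i\to f$ in $C^r([0,1]^d)$, and note that $r\geq2$. By (\ref{poincare}) applied to $g_i-f$, the right-hand side of (\ref{telescope}) for $g_i$ converges to the same expression for $f$. By (\ref{jackson}) this limit is at most $C|f|_{\beta,p}h^{\beta-j}$. Also $\V\{\Pi_hg_i\geq\cdot\}\to\V\{\Pi_hf\geq\cdot\}$ in $L_1$, by Lemma~\ref{stable}. Let $t>0$ be a regular value of $f$. For large $i$, the set $\{x\in[0,1)^d:g_i(x)\geq t\}$ is a compact smooth domain inside the open cube, and its boundary converges to $\mathcal{M}_t$ in $C^2$. So $\V\{g_i\geq t\}\to V_j(f,t)$ by (\ref{crofton}). Fatou's lemma gives (\ref{approxbound}).

Take $h=1$ in (\ref{approxbound}) and compare $\Pi_1f$ with the zero function in Lemma~\ref{stable}. This gives $\int_0^\infty|V_j(f,t)|dt\leq C\|f\|_{\beta,p}$, and (\ref{flip}) handles the negative levels. For the last assertions choose $\beta=j+1$, so that $\|f\|_{\beta,p}\leq C\|f\|_{C^{j+1}}$. On bounded subsets of $C^{j+1}$, (\ref{approxbound}) shows that $f\mapsto V_j(f,\cdot)\in L_1(0,\infty)$ is a uniform limit of continuous maps. Negative levels again follow from (\ref{flip}).
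\end{proofof}

\begin{proofof}{Theorem~\ref{upper}}
We have $P(N>n)\leq e^{-n/6}$, and the true curve is bounded in $L_1$. So we may ignore the truncation at $N>n$ and assume that the data form a Poisson process with intensity $nf/2$. Different cubes are then independent. The number $N_Q$ of points in $Q$ is Poisson with mean at most $Lm$, where $m$ grows like a power of $n$. The moment formulas and the generating functional of a Poisson process give
\[
\E\|\wh\theta_Q-\theta_Q\|^4\leq Cm^{-2},\qquad \E U_Q(\xi)=e^{\ii\xi^T\theta_Q}.
\]
By (\ref{approxbound})--(\ref{philip}), the risk of $\wh V$ is at most $Ch^{-j}(h^\beta+m^{-1/2})$. This proves (i).

In (ii) we have $b\asymp h^\beta$ and $m^{-1/2}\asymp h^\beta\sqrt{\log n}$. The function $\wh K_Q$ is a real Schwartz function with integral $\rho(0)U_Q(0)=1$. To bound it, write
\[
b^D\wh K_Q(\wh\theta_Q+bz)=\frac1{(2\pi)^D}\int\rho(\xi)G(\xi)e^{-\ii\xi^Tz}d\xi,\qquad
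G(\xi)=\prod_{X_i\in Q}(1+w_i)e^{-w_i},
\]
where $w_i=\ii\,\xi^T\phi_Q(X_i)/(mb)$. For every complex $w$ we have $|1+w|^2\leq\exp(2\,\mathrm{Re}\,w+|w|^2)$, that is, $|(1+w)e^{-w}|\leq e^{|w|^2/2}$. Hence on the complex ball $\|\xi\|\leq2$ the entire function $G$ is bounded by
\[
A_Q=\exp\{2\bar\phi^2N_Q/(mb)^2\}.
\]
By Cauchy's estimates, its derivatives up to order $D+2$ are at most $CA_Q$ on the real unit ball. Integration by parts yields $|b^D\wh K_Q(\wh\theta_Q+bz)|\leq CA_Q(1+\|z\|)^{-D-2}$, and thus
\begin{align}\label{kernelbound}
\int|\wh K_Q|\leq CA_Q,\qquad\int\|z-\theta_Q\|\,|\wh K_Q(z)|dz\leq CA_Q(b+\|\wh\theta_Q-\theta_Q\|).
\end{align}
Since $mb\to\infty$, for large $n$ we have
\begin{align}\label{inflation}
\E A_Q^4\leq\exp\big\{Lm\big(e^{8\bar\phi^2/(mb)^2}-1\big)\big\}\leq\exp\{16\bar\phi^2L/(mb^2)\}=n^\tau .
\end{align}

Let $Y_Q(t)=\int[\Phi(z,t)-\Phi(\theta_Q,t)]\wh K_Q(z)dz$. For $t\leq L$, (\ref{sumform}) gives
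\[
\wt V(t)-\V\{\Pi_hf\geq t\}=h^{d-j}\sum_QY_Q(t),
\]
while for $t>L$ both $\wt V(t)$ and $V_j(f,t)$ vanish. By Fubini's theorem, $\E\wh K_Q(z)=b^{-D}K((z-\theta_Q)/b)$, where $K$ is the inverse Fourier transform of $\rho$. So (\ref{philip}) gives $\|\E Y_Q\|_1\leq Cb$. Together with (\ref{approxbound}), this shows that the bias of $\wt V$ is at most $Ch^{\beta-j}$ in $L_1(0,\infty)$.

By (\ref{philip}) and (\ref{kernelbound}), $\|Y_Q\|_\infty\leq CA_Q$ and $\|Y_Q\|_1\leq CA_Q(b+\|\wh\theta_Q-\theta_Q\|)$. The Cauchy-Schwarz inequality and (\ref{inflation}) now give
\[
\E\|Y_Q\|_1^2\leq Cn^{\tau/2}m^{-1}\leq Cn^\tau h^{2\beta},\qquad
\E\|Y_Q\|_2^2\leq\E\big(\|Y_Q\|_\infty\|Y_Q\|_1\big)\leq Cn^\tau h^\beta .
\]
By independence, the standard deviation of $\int_I\wt V$ is at most
\[
Ch^{d-j}(h^{-d}n^\tau h^{2\beta})^{1/2}=Ch^{\beta-j}(n^\tau h^d)^{1/2}.
\]
This is $O(h^{\beta-j})$ if $\tau\leq d/(2\beta+d)$. Similarly,
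\[
\E\int_0^L|\wt V-\E\wt V|dt\leq h^{d-j}\Big(L\sum_Q\E\|Y_Q\|_2^2\Big)^{1/2}\leq Ch^{\beta-j}(n^\tau h^{d-\beta})^{1/2}.
\]
This is $O(h^{\beta-j})$ if $\beta<d$ and $\tau\leq(d-\beta)/(2\beta+d)$. Since $h^{\beta-j}\asymp(n\log n)^{-\alpha}$, (ii) follows.
\end{proofof}

\begin{proofof}{Lemma~\ref{priors}}
We first show that $\Lambda$ is not additive on $C_c^\infty(\R^d)$. By (\ref{scale}), it is translation invariant and positively homogeneous, and $\Lambda(\psi(\cdot/h))=h^{d-j}\Lambda(\psi)$. If it were additive, it would be linear, and Lemma~\ref{approx} would make it a distribution. A translation invariant distribution is a multiple of $\psi\mapsto\int\psi$, which scales with $h^d$. Since $j\geq1$, we would get $\Lambda=0$. But $\Lambda$ is positive on a radially decreasing bump, whose super level sets are balls.

So there are $\psi_1,\psi_2$ with $\Lambda(\psi_1+\psi_2)\neq\Lambda(\psi_1)+\Lambda(\psi_2)$. Add to each a function that cancels its integral, choosing the two new supports disjoint from each other and from the old ones. By (\ref{local}), the difference of the two sides is unchanged. A common translation, dilation and positive multiplication then give the required supports and the bound $|\psi_1|+|\psi_2|\leq1$.

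By Lemma~\ref{approx}, the functions $\Lambda_J$ are continuous and $|\Lambda_J(v)|\leq C\|v\|$ for all $J$. The function $\Lambda_\R$ on $\R^2$ is positively homogeneous and not linear, so it is not differentiable at $0$. A tempered distribution with compactly supported Fourier transform is a smooth function. Hence the Fourier transform of $\Lambda_\R$ is not supported in $[-1,1]^2$. This means that some Schwartz function $w$ satisfies
\begin{align}\label{spectralgap}
\int e^{\ii\xi^Tu}w(u)du=0\quad\text{for all }\xi\in[-1,1]^2,\qquad\int\Lambda_\R(u)w(u)du\neq0 .
\end{align}
Passing to the real or imaginary part, we take $w$ real. Since $\int w=0$, we can multiply $w$ by a constant so that its positive and negative parts $w_\pm$ are probability densities and $3\Delta:=\int\Lambda_\R w>0$.

Let $\pi_\pm$ be the law of
\[
v=\big(k\sin(u_1/k),\,k\sin(u_2/k)\big),\qquad u\sim w_\pm .
\]
A polynomial in $v$ of degree at most $k$ is a linear combination of functions $e^{\ii\xi^Tu}$ with $\xi\in[-1,1]^2$. So (\ref{spectralgap}) gives (i). The bound $\|v\|\leq\|u\|$ gives (ii). By dominated convergence, $\int\Lambda_\R\,d(\pi_+-\pi_-)\geq2\Delta$ for all large $k$. Finally, $\Lambda_J(v)=\Lambda_\R(v)$ when $\|v\|\leq A_0$. Hence $\int|\Lambda_J-\Lambda_\R|d\pi_\pm\leq C/A_0$ by (ii) with $q=2$, and a large $A_0$ gives (iii).
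\end{proofof}

\begin{proofof}{Theorem~\ref{lower}}
We combine the method of two fuzzy hypotheses with Assouad's method (see Tsybakov, 2009). Let $\eta>0$ be a small constant with $\eta\leq\min\{c,\sqrt c/e,1/A_0,\delta/2\}$. Put $a=\eta h^\beta$ if $p<\infty$, and $a=\eta h^\beta/k$ if $p=\infty$. Divide each $B_i$ into $R^d$ cells $Q$ of side $h$ with corners $x_Q$. Draw independent uniform signs $\sigma_1,\dots,\sigma_M$. Given the signs, draw independent vectors $v_Q\sim\pi_{\sigma_i}$ for $Q\subset B_i$. With $\psi=(\psi_1,\psi_2)^T$, set
\[
f_v=f_*+g_v,\qquad g_v(x)=a\sum_Qv_Q^T\psi\big((x-x_Q)/h\big).
\]
Since $\int g_v=0$ and $\|g_v\|_\infty\leq ak\leq\eta$, the function $f_v$ is always a density. The sample is drawn from $f_v$.

\smallskip
{\em Membership in $\F$.} Let $W=(h^d\sum_Q\|v_Q\|^p)^{1/p}$, or $W=\max_Q\|v_Q\|$ if $p=\infty$. Then
\[
\|\Delta_y^rg_v\|_p\leq C\min\{\|g_v\|_p,\|y\|^r\|\nabla^rg_v\|_p\}\leq CaW\min\{1,(\|y\|/h)^r\},
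\]
so $|g_v|_{\beta,p}\leq Cah^{-\beta}W$. If $p=\infty$, this is at most $C\eta$. If $p<\infty$, it equals $C\eta W$, and $\E W^p\leq C$ by Lemma~\ref{priors}(ii). For small $\eta$, Markov's inequality therefore gives $P(f_v\notin\F)\leq1/8$.

\smallskip
{\em Testing one sign.} Fix $i$ and condition on all $v_Q$ outside $B_i$. Condition further on the observations outside $B_i$ and on the cell in which each remaining observation lies. Because $\int\psi=0$, the law of this information does not depend on $\sigma_i$ or on the $v_Q$ inside $B_i$. Given this information and $\sigma_i=\pm$, the cells of $B_i$ are independent. The rescaled positions $y_1,\dots,y_{N_Q}\in[0,1]^d$ of the observations in a cell $Q$ have density
\[
P_\pm(y)=\int\prod_{l=1}^{N_Q}\big(1+at_i^{-1}v^T\psi(y_l)\big)\,\pi_\pm(dv).
\]
Let $\nu=\pi_+-\pi_-$ and $\Gamma=\int\psi\psi^T$. On the support of $\nu\otimes\nu$ we have $|v^T\Gamma v'|\leq k^2$. By Lemma~\ref{priors}(i),
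\[
\|P_+-P_-\|_2^2=\iint\big(1+a^2t_i^{-2}v^T\Gamma v'\big)^{N_Q}\nu(dv)\nu(dv')\leq4\sum_{l>k}\binom{N_Q}{l}\Big(\frac{ak}{t_i}\Big)^{2l}.
\]
The count $N_Q$ is binomial with parameters $n$ and $t_ih^d$, so $\E\binom{N_Q}l\leq(nt_ih^d)^l/l!$. Also $nh^da^2k^2/t_i\leq\eta^2\varrho k/c\leq\varrho k/e^2$. Using $l!\geq(l/e)^l$, we obtain
\[
\Big(\tfrac12\E\|P_+-P_-\|_1\Big)^2\leq\sum_{l>k}\frac{(\varrho k/e^2)^l}{l!}\leq\sum_{l>k}(\varrho/e)^l\leq(\varrho/e)^k .
\]
Sum over the cells of $B_i$. Given the $v_Q$ outside $B_i$, the laws of the sample under the two values of $\sigma_i$ are at total variation distance at most $R^d(\varrho/e)^{k/2}\leq1/4$. Every test of $\sigma_i$ based on the sample and on these $v_Q$ thus errs with probability at least $3/8$.

\smallskip
{\em From testing to estimation.} Let $T_i=\int_{I_i}V_j(f_v,t)dt$ and $J_i=(I_i-t_i)/a$, so that $J_i\supset[-A_0,A_0]$. By (\ref{scale}) and (\ref{local}),
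\[
T_i=T_i^0+ah^{d-j}\sum_{Q\subset B_i}\Lambda_{J_i}(v_Q),
\]
where $T_i^0$ depends only on the $v_Q$ outside $B_i$. By Lemma~\ref{priors}(iii), the conditional means of $T_i$ under the two signs differ by at least
\[
s:=ah^{d-j}R^d\Delta=ah^{-j}H^d\Delta .
\]
By Lemma~\ref{priors}(ii) and Chebyshev's inequality, $T_i$ deviates from its conditional mean by $s/4$ or more with probability at most $CR^{-d}$. This is at most $1/8$ if $R_0$ is large. Consider the test that chooses the conditional mean nearer to $\wh T_i$. It is correct unless this deviation occurs or $|\wh T_i-T_i|\geq s/4$. Hence $P(|\wh T_i-T_i|\geq s/4)\geq1/4$. The left-hand side of (\ref{lowerbound}) is therefore at least
\[
\E\Big[\mathbf{1}_{\{f_v\in\F\}}\sum_{i=1}^M|\wh T_i-T_i|\Big]\geq M\,\frac s4\Big(\frac14-\frac18\Big),
\]
which is the asserted bound.
\end{proofof}

\begin{proofof}{Theorem~\ref{tubethm}}
Let $I=[c-\epsilon,c+\epsilon]$ and suppose first that $\beta>j$. By Theorem~\ref{upper}(ii), the estimator $(2\epsilon)^{-1}\int_I\wt V$ has risk at most $C\epsilon^{-1}(n\log n)^{-\alpha}$. Lemmas~\ref{stable} and \ref{approx} give $\int_I|V_j(f,t)|dt\leq C(h^{\beta-j}+\epsilon h^{-j})$. Taking $h\asymp\epsilon^{1/\beta}$ shows that the zero estimator has risk at most $C\epsilon^{-j/\beta}$. This proves the upper bound.

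For the lower bounds we apply Theorem~\ref{lower} with $M=1$, $f_*=f_0$, $B_1=B$ and $I_1=I$. For (i) let
\[
h_*=\min\{\epsilon^{1/\beta},(n\log n)^{-1/(2\beta+d)}\},\qquad R=\lceil C_1/h_*\rceil,
\]
and choose $k$ by (\ref{choosek}). Then $h\asymp h_*$, $h\leq h_*/C_1$ and $k\leq C\log(C_1/h_*)$. The function $x^{2\beta+d}\log(1/x)$ is increasing near zero. So a large constant $C_1$ ensures that (\ref{conditions}) holds and that $R\geq R_0$, $k\geq k_0$ and $h^\beta\leq\epsilon$, uniformly in $n\geq3$ and $\epsilon$. We obtain $2\epsilon\mathcal{R}_n^*(\epsilon)\geq C^{-1}h_*^{\beta-j}$, which is the lower bound in (\ref{tuberate}).

For (ii) fix $n$, $\epsilon$ and $k=k_0$, and let $R\to\infty$. Then $\varrho\to0$ and, eventually, $R^d\varrho^{k/2}\leq R^d\varrho=O(R^{-2\beta})$. All the conditions hold for large $R$. Hence $2\epsilon\mathcal{R}_n^*(\epsilon)\geq C^{-1}h^{\beta-j}$ for arbitrarily small $h$ and for every $p$, which gives both assertions.
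\end{proofof}

\begin{proofof}{Lemma~\ref{staircase}}
Choose a closed cube $B'=x_0+[0,2H_0]^d$ inside $B$, and let $u=H/S_q$. For an integer $0\leq l<2^q$ with binary expansion $l=\sum_se_s2^s$, put $[l]=\sum_se_s2^{ds}$. If $l\geq1$ and $2^s$ is the largest power of two dividing $l$, then $0<[l]-[l-1]\leq2^{ds}$.

Starting at zero, lay out intervals $J_0,\dots,J_{2^q-1}$ of length $H$ from left to right. Leave a gap of length $u2^{ds/\beta}$ before $J_l$, $l\geq1$, with $s$ as above. Each $s<q$ occurs $2^{q-s-1}$ times, so the gaps have total length $u2^{q-1}S_q=H_0/2$. All the intervals thus lie in $[0,2H_0]$.

Let $\gamma=u^\beta[l]$ on $J_l$. Join consecutive values by rescaled copies of a fixed smooth step function that is constant near its endpoints, and extend $\gamma$ to $\R$ by constants. Then $0\leq\gamma\leq u^\beta2^{dq}\leq1$, because $u\leq2^{-q}$ and $\beta\geq d$. Across a gap of length $\ell$ the increase is at most $\ell^\beta$, so there $|\gamma^{(i)}|\leq C\ell^{\beta-i}$ for $1\leq i\leq\lceil\beta\rceil$. Let $r'=\lceil\beta\rceil-1\geq1$. The derivatives of $\gamma$ up to order $r'$ are bounded by $C$. On each gap, $\gamma^{(r')}$ is H\"older continuous with exponent $\beta-r'$ and constant $C$. Since it vanishes outside the gaps, the same holds on $\R$ with constant $2C$.

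Fix $\zeta\in C_c^\infty(B)$ equal to one on $B'$, and $\zeta_1\in C_c^\infty(B\setminus B')$ with integral one. Put
\[
g(x)=\zeta(x)\sum_{i=1}^d2^{i-1}\gamma(x_i-x_{0,i}),\qquad f_*=f_0+\delta_1\Big(g-\zeta_1\int g\Big).
\]
The H\"older norm of order $\beta$ of $g$, and hence $\|g\|_{\beta,p}$, is bounded uniformly in $q$. For a small constant $\delta_1$, the function $f_*$ is therefore a density with $\|f_*\|_{\beta,p}\leq L-\delta$. On the cube $x_0+J_{l_1}\times\dots\times J_{l_d}$ it equals $c+\delta_1u^\beta\sum_i2^{i-1}[l_i]$. The binary digits of the integer $\sum_i2^{i-1}[l_i]$ interleave those of $l_1,\dots,l_d$, so different cubes give different integers.
\end{proofof}

\begin{proofof}{Theorem~\ref{curvethm} and Corollary~\ref{euler}}
The upper bounds are in Theorem~\ref{upper}. Integrating an estimator of the curve over $[0,2c]$ shows that $\mathcal{R}_n\geq2c\,\mathcal{R}_n^*(c)$. So Theorem~\ref{tubethm} gives (iv) and the lower bound in (ii).

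Now let $\beta\geq d$ and $\beta>j$. Take $f_*$ from Lemma~\ref{staircase}, so that $M=2^{dq}$ and $MH^d=H_0^d$. Let $R=\lceil C_1S_q\rceil$ and $h=H/R$, and choose $k$ by (\ref{choosek}). For a large constant $C_1$ we have $R\geq R_0$, $k\geq k_0$ and $2h^\beta<\delta_1(H/S_q)^\beta$. The intervals $I_i=[t_i-h^\beta,t_i+h^\beta]$ are then disjoint.

Let $q$ be the smallest positive integer with $nkh^{2\beta+d}\leq1$. Consecutive values of $kh^{2\beta+d}$ have bounded ratios and $1\leq S_q\leq q$. So for large $n$ we have $h\asymp(nk)^{-1/(2\beta+d)}$ and $q\asymp\log n$; moreover (\ref{conditions}) holds and $I_i\subset(0,\infty)$. For any estimator $\wh V$ with finite risk,
\[
\int_0^\infty|\wh V(t)-V_j(f,t)|dt\geq\sum_{i=1}^M\Big|\int_{I_i}\wh V(t)dt-\int_{I_i}V_j(f,t)dt\Big| .
\]
Theorem~\ref{lower} gives $\mathcal{R}_n\geq C^{-1}(nk)^{-\alpha}$ if $p<\infty$, and the same bound divided by $k$ if $p=\infty$. If $\beta>d$, then $S_q$ and $k$ are bounded, which proves (i). If $\beta=d$, then $S_q=q$ and $k\asymp\log\log n$, which proves (iii). Corollary~\ref{euler} is the case $j=d$, by (\ref{crofton}).
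\end{proofof}

\section*{References}
\begin{description}
\itemsep0em
\item Baryshnikov, Y., Ghrist, R. and Wright, M. (2013). Hadwiger's theorem for definable functions. {\em Adv. Math.} {\bf 245} 573-586.
\item Bobrowski, O., Mukherjee, S. and Taylor, J.E. (2017). Topological consistency via kernel estimation. {\em Bernoulli} {\bf 23} 288-328.
\item Bochnak, J., Coste, M. and Roy, M.-F. (1998). {\em Real Algebraic Geometry}. Springer, Berlin.
\item Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E. and Stojisavljevi\'c, V. (2022). Coarse nodal count and topological persistence. {\em arXiv: 2206.06347}.
\item Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\em Ann. Statist.} {\bf 39} 1012-1041.
\item Chen, X. and Gao, W.Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. {\em arXiv: 2507.12673}, revised March 2026.
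\item Cohen-Steiner, D., Edelsbrunner, H., Harer, J. and Mileyko, Y. (2010). Lipschitz functions have $L_p$-stable persistence. {\em Found. Comput. Math.} {\bf 10} 127-139.
\item D\l otko, P. and Gurnari, D. (2023). Euler characteristic curves and profiles: a stable shape invariant for big data problems. {\em GigaScience} {\bf 12} giad094.
\item Federer, H. (1959). Curvature measures. {\em Trans. Amer. Math. Soc.} {\bf 93} 418-491.
\item Grinberg, E.L. (1985). On the smoothness hypothesis in Sard's theorem. {\em Amer. Math. Monthly} {\bf 92} 733-734.
\item Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. {\em Probab. Theory Related Fields} {\bf 177} 1243-1294.
\item Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. {\em Ann. Statist.} {\bf 48} 3228-3250.
\item Johnen, H. and Scherer, K. (1977). On the equivalence of the $K$-functional and moduli of continuity and some applications. In {\em Constructive Theory of Functions of Several Variables}, Lecture Notes in Math. {\bf 571} 119-140. Springer, Berlin.
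\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields} {\bf 113} 221-253.
\item Perez, D. (2022). Euler and Betti curves are stable under Wasserstein deformations of distributions of stochastic processes. {\em arXiv: 2211.12384}.
\item Qiao, W. (2018). Nonparametric estimation of surface integrals on level sets. {\em arXiv: 1804.03601}.
\item Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. {\em Bernoulli} {\bf 27} 155-191.
\item Schmalzing, J. and G\'orski, K.M. (1998). Minkowski functionals used in the morphological analysis of cosmic microwave background anisotropy maps. {\em Mon. Not. Roy. Astron. Soc.} {\bf 297} 355-365.
\item Stefanski, L.A. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. {\em Statistics} {\bf 21} 169-184.
\item Tsybakov, A.B. (2009). {\em Introduction to Nonparametric Estimation}. Springer, New York.
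\item van den Dries, L. (1998). {\em Tame Topology and O-minimal Structures}. Cambridge University Press, Cambridge.
\item Whitney, H. (1935). A function not constant on a connected set of critical points. {\em Duke Math. J.} {\bf 1} 514-517.
\item Yomdin, Y. and Comte, G. (2004). {\em Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. {\bf 1834}. Springer, Berlin.
\end{description}
\end{document}
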